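# How Wide Must a Low-Precision Transformer Be to Add Two Integers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2024) single out the addition of two integers as an arithmetic task that survives low precision, and solve it with constant depth and hidden dimension $O(n^2)$. We determine how far this bound can be lowered when the operands are written in the ordinary way, most significant digit first and without padding. With $o(\log n)$ bits of precision, and provided attention does not exploit signed overflow, the optimal width at depth $L$ is $n^{2^{-\Theta(L)}}$. Every width $n^\varepsilon$ is therefore attainable at constant depth, but $n^{o(1)}$ is not. Both hypotheses are necessary: logarithmic precision gives width $n^{o(1)}$, and so does deliberate overflow with five bits. The obstacle is aligning the operands, which contains a string-matching problem. Our proof also gives superlinear constant-depth circuit lower bounds for string matching, answering a question of Golovnev et al. (2019), and extends the Breslauer–Galil $\Omega(\log\log n)$ parallel time bound to binary strings.

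## 1 Introduction

Feng et al. (2024) study how numerical precision limits the arithmetic of autoregressive Transformers. They prove that iterated addition and multiplication need super-polynomial width at constant precision, because these tasks lie outside $\mathsf{AC}^0$. Adding two integers is in $\mathsf{AC}^0$, and they give a construction of width $O(n^2)$ for it.

One might expect this bound to fall to a polylogarithm once one-hot position codes are replaced by binary ones. We show that it does not. Their construction gives each digit an embedding that contains its place value. A positional embedding can supply that value when the operand lengths are fixed in advance. However, the task allows arbitrary lengths, and a causal model reading the second operand does not know where it will end. The model must prepare for many alignments at once.

We first prove that this preparation costs polynomial width at low precision. We then give a construction whose exponent matches ours in its exponential dependence on depth. Finally, we show that the cost disappears under standard precision, or if attention sums may overflow in a carefully chosen way. Table 1 summarizes the results.

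| Setting | Hidden dimension for $\mathrm{ADD}_p(n)$ |
|---|---|
| Constant precision, place values supplied (Feng et al., 2024) | $O(n^2)$ |
| $o(\log n)$ bits, regular (Theorems 4.1 and 4.2) | $n^{2^{-\Theta(L)}}$ |
| $O(\log n)$ bits, regular (Theorem 5.1) | $n^{o(1)}$ |
| Five bits, signed overflow allowed (Theorem 5.2) | $n^{o(1)}$ |

*Table 1: Width at a sufficiently large constant depth $L$. Regularity is defined in Section 2.*

## 2 Preliminary

We use the decoder-only architecture of Feng et al. (2024). Token $s_i$ enters as $\mathrm{Embed}(s_i)+\boldsymbol p_i\in\mathbb R^d$, where $\boldsymbol p_i$ depends only on the absolute position $i$. Each of the $L$ layers applies causal attention, with $h\le d$ heads of dimension $\lceil d/h\rceil$, followed by a GeLU network. Both have residual connections. Decoding is greedy, and all parameters may depend on $n$.

As in Li et al. (2024), every operation is rounded to the nearest element of a finite set $\mathbb F$. We write $[\cdot]$ for rounding and $K=|\mathbb F|$. A head computes
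$$e_{ij}=[\exp(\mathrm{score}_{ij})],\qquad Z_i=\sum_{j\le i}e_{ij},\qquad \sum_{j\le i}\big[[e_{ij}/Z_i]\,\boldsymbol v_j\big],$$
with rounding after each addition. We call $Z_i$ and the coordinates of the last expression *attention sums*. In a *fixed-point* format, $\mathbb F$ consists of the multiples of a unit in $[-B,B]$, and a sum that overflows is clipped.

**Definition 2.1.** A Transformer is *regular* if one of the following holds.

- **(R1)** It uses fixed point, with any summation order, and on no input of the task does an attention sum with summands of both signs overflow.
- **(R2)** It uses any finite format, and accumulates each attention sum in increasing order of the summands.

Under (R1), softmax denominators, other sums of one sign, and feed-forward networks may saturate freely. The attention in the addition construction of Feng et al. has only nonnegative summands. Condition (R2) covers, in particular, every model that is correct under all summation orders. Related work is discussed in Appendix A.

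## 3 Problem Setup

**Integer Representation.** Fix a base $p\ge2$. Each token is one digit; as Feng et al. observe, grouping a fixed number of digits into a token only changes the base. We number digits from the left, and logarithms are binary.

**Integer Addition.** An input of $\mathrm{ADD}_p(n)$ is
$$\texttt{<SOS>}\ a_1\cdots a_{n_1}\ {+}\ b_1\cdots b_{n_2}\ {=},\qquad 1\le n_1,n_2\le n.$$
The model must generate the sum, most significant digit first, on every such input. The output may have exactly $\max(n_1,n_2)+1$ digits, or omit the first of them when it is zero. All our results hold under both conventions. The lower bound uses only operands without leading zeros.

## 4 Low-Precision Transformers Need Polynomial Width

**Theorem 4.1.** *Let $n\ge 2$ and $c=50L\cdot4^L$. Every regular $L$-layer Transformer that solves $\mathrm{ADD}_p(n)$ has*
$$d>\frac{n^{1/c}}{(4^cK\log n)^{c+5}}.$$
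*In particular, $d\ge n^{1/c-o(1)}$ for fixed $L$ and $o(\log n)$ bits. At constant precision, polylogarithmic width requires $L=\Omega(\log\log n)$.*

The proof allows arbitrary score functions and arbitrary position-wise computation. It also gives a polynomial lower bound on the number of heads under unique hard attention, at any width and precision.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ and all large $n$, a regular five-bit Transformer with $O(\log(1/\varepsilon))$ layers and $d\le n^\varepsilon$ solves $\mathrm{ADD}_p(n)$. It is correct under every summation order.*

Both proofs are in Appendix D.

**Where the Cost Comes From.** Suppose $b$ nearly equals the digit-wise complement of a suffix of $a$. A single mismatch can then change an early output digit. If the strings are nearly periodic, many suffixes are candidates. Our adversary lengthens the period after each layer, which keeps every hidden state dependent on boundedly many undecided digits. The number of candidate alignments falls to about its square root each time, so polynomially many survive $L$ layers. When "=" finally reveals the alignment, too few output positions remain to check it.

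**Practical Implications.** Precision matters even for two addends, and the input format matters as well. If the lengths are fixed, the input positions can compare aligned digits directly, and Lemma C.3 gives width $n^{o(1)}$. The hard inputs have long carry chains, so tests on uniformly random digits are unlikely to contain them.

## 5 Standard Precision or Overflow Removes the Cost

**Theorem 5.1.** *A regular logarithmic-precision Transformer of constant depth and width $n^{o(1)}$ solves $\mathrm{ADD}_p(n)$.*

**Theorem 5.2.** *A five-bit fixed-point Transformer with left-to-right summation, constant depth and width $n^{o(1)}$ solves $\mathrm{ADD}_p(n)$.*

The proofs are in Appendix E. By Theorem 4.1, every model as in Theorem 5.2 must, for large $n$, overflow an attention sum that has summands of both signs.

**Why the Bound Can Be Evaded.** With logarithmic precision, attention can compute a Fourier transform and test all alignments together. With overflow, an accumulator held at the bottom of its range records permanently whether any step tried to push it lower. One query can then compare two long strings.

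## 6 Consequences for String Matching

**Theorem 6.1.** *Consider deciding whether a binary pattern of length $\lfloor n/2\rfloor$ occurs in a binary text of length $n$. For fixed $T$, unbounded fan-in AND/OR/NOT circuits of depth $T$ need*
$$n^{1+1/(25T2^T)-o(1)}$$
*gates. A deterministic $T$-step priority CRCW PRAM needs as many processors, even with unlimited word size and local computation. With $n\,\mathrm{polylog}\,n$ gates or processors, $T=\Omega(\log\log n)$.*

The PRAM time bound is tight by Fact B.1. The proof is in Appendix F.

## 7 Conclusion

For regular low-precision Transformers, the quadratic width for addition can be lowered to any positive power of $n$ at constant depth, and no further. Standard precision achieves subpolynomial width. The two precision regimes are therefore already separated by the simplest task of Feng et al.

## 8 Limitations

The bounds are asymptotic and worst-case, and we report no experiments. The constants in $2^{-\Theta(L)}$ do not match. Feng et al. obtain constant width at logarithmic precision with place values supplied. We do not know whether constant width is possible without them.

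## References

- M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic*, 1983.
- K. Baliga and R. Kim. The scratchpad complexity of autoregressive multiplication with hard attention. arXiv:2611.35367, 2026.
- P. Beame, S. Cook and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.
- D. Breslauer and Z. Galil. An optimal $O(\log\log n)$ time parallel string matching algorithm. *SIAM J. Comput.*, 1990.
- D. Breslauer and Z. Galil. A lower bound for parallel string matching. *SIAM J. Comput.*, 1992.
- S. Chakrabarti, T. Pitassi and J. Alman. Every bit counts: A theoretical study of precision–expressivity tradeoffs in quantized Transformers. arXiv:2602.02707, 2026.
- S. Chaudhuri and J. Radhakrishnan. Deterministic restrictions in circuit complexity. *STOC*, 1996.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
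- M. Crochemore, Z. Galil, L. Gąsieniec, K. Park and W. Rytter. Constant-time randomized parallel string matching. *SIAM J. Comput.*, 1997.
- P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
- G. Feng et al. Towards revealing the mystery behind chain of thought: A theoretical perspective. *NeurIPS*, 2023.
- G. Feng et al. How numerical precision affects arithmetical reasoning capabilities of LLMs. arXiv:2410.13857, 2024.
- M. Fischer and M. Paterson. String-matching and other products. *Complexity of Computation*, 1974.
- M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 1984.
- A. Golovnev, M. Göös, D. Reichman and I. Shinkar. String matching: Communication, circuits, and learning. arXiv:1709.02034, 2019.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
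- Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*, 2024.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- J. B. Rosser and L. Schoenfeld. Approximate formulas for some functions of prime numbers. *Illinois J. Math.*, 1962.

## A Related Work

**Precision and Width.** Li et al. (2024) place constant-precision Transformers in $\mathsf{AC}^0$, which gives no lower bound for addition. Chakrabarti et al. (2026) prove sharp precision thresholds for equality in one layer, and use overflow in their constructions. Chen et al. (2024) prove polynomial lower bounds for multi-layer decoders on function composition. Their communication argument applies equally at constant and logarithmic precision, whereas Theorems 4.1 and 5.1 separate the two.

**String Matching.** Breslauer and Galil (1992) prove an $\Omega(\log\log n)$ bound over a general alphabet, using a comparison adversary that repeatedly lengthens the period. We borrow that idea. A comparison argument does not cover binary strings, which can be learned in one round of comparisons. Golovnev et al. (2019) prove an $n/2$ lower bound on the number of gates. They raise the problem of superlinear bounds at small depth, and leave linear size open even at depth three. Theorem 6.1 settles this at every constant depth.

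**Restrictions.** Keeping states dependent on few variables goes back to Ajtai (1983) and Furst et al. (1984), and to Hahn (2020) for hard attention. Chaudhuri and Radhakrishnan (1996) use greedy restrictions to obtain slightly superlinear bounds for approximate counting. Our selection queries are the top-$k$ heads also studied by Baliga and Kim (2026). The difficulty here is that fixing two bits can destroy an alignment. We fix bits only in periodic classes, while controlling the model on all inputs, including those that break the period.

## B Additional Background and Preliminary

### B.1 Query Networks

A *$(T,H,\tau)$-network* has a state at each position, initially determined by the position and its token. In each of $T$ rounds, a position asks at most $H$ queries, determined by its state. There are two kinds.

- A *selection query* is an ordered list of distinct pairs (position, state). It returns the first $\tau$ pairs that currently hold, or all of them if fewer hold.
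- A *sum query* assigns an integer to every such pair and returns the total over the pairs that hold. The total is promised to lie in $[-\tau,\tau]$ whenever the query is asked on an input of the task.

The new state records the old state and the answers. In a *causal* network, position $i$ refers only to positions $j\le i$, and the next token is a function of the final state of the last position.

### B.2 Results Used

**Fact B.1** (Breslauer and Galil, 1990, 1992). A deterministic CRCW PRAM with $P\ge m$ processors finds all occurrences of a pattern of length $m$ in a text of length at most $2m$ in time $O(1+\log\log_{\lceil1+P/m\rceil}2P)$.

**Fact B.2** (Crochemore et al., 1997). For fixed $\delta>0$ and text length $N\ge m^{1+\delta}$, all occurrences can be found deterministically in constant time with $O(N)$ CRCW processors.

**Fact B.3** (Feng et al., 2023, Lemmas C.1 and C.2). Two-layer GeLU networks with polynomially bounded weights approximate, to any inverse-polynomial error, a product of two polynomially bounded reals using four hidden units. They also approximate any two-layer ReLU network with polynomially bounded weights, at the same size.

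**Fact B.4** (see Beame et al., 1986). Comparison, addition, subtraction, multiplication and division of $k$-bit integers have fan-in-two circuits of polynomial size and depth $O(\log k)$.

**Fact B.5** (Rosser and Schoenfeld, 1962). For $R\ge21$, the interval $(R,2R]$ contains at least $R/(2\ln R)$ primes.

## C Technical Lemmas

### C.1 Simplifying Queries

Suppose the state of each position $j$ depends only on a set $J_j$ of at most $c$ free Boolean variables, where $c\ge50$. A *term* is a conjunction of at most $c$ literals, viewed as a set. Put
$$G=4^c\tau\log n,\qquad g=\lceil2\cdot3^c\ln n\rceil.$$
A *bundle* is a list of $g$ terms on pairwise disjoint sets of variables. Empty terms are allowed and are true.

**Lemma C.1.** *Fix a position $i$, an assignment to $J_i$, and a query that $i$ then asks. There are a set $S$ of at most $G^{c+2}$ variables and at most $G^{c+2}$ bundles over $S$ with the following property. After any restriction that makes some term of every bundle true, the answer, on inputs agreeing with the assignment, depends only on $S$. For a sum query, no bundles are needed and $|S|\le G^2$.*

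*Proof.* For a sum query we use the influence argument of Nisan and Szegedy (1994). The answer $f$ is an integer-valued polynomial of degree at most $c$, with $|f|\le\tau$. If $f$ depends on $z$, then $D_zf=f|_{z=1}-f|_{z=0}$ is a nonzero integer-valued polynomial of degree less than $c$. Hence $\mathbb E(D_zf)^2\ge2^{1-c}$ under the uniform distribution. Parseval's identity gives
$$\sum_z\mathbb E(D_zf)^2=4\sum_A|A|\hat f(A)^2\le4c\tau^2.$$
So $f$ depends on at most $c2^{c+1}\tau^2\le G^2$ variables.

For a selection query, replace each listed pair by the assignments to $J_j$ that make it hold. The answer is determined by the first $\tau$ true terms of the resulting list. Let $m=\tau g$. A *flower* with core $C$ is a collection of terms containing $C$ whose remainders use pairwise disjoint sets of variables. Scan the list. Drop a term if it contains the core of a flower of $m$ previously kept terms, and keep it otherwise.

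The kept terms contain no flower of size $m+1$, since its last member would have been dropped. We count them as in Erdős and Rado (1960). Let $F_k$ be the largest size of such a collection with at most $k$ literals per term. Then $F_0\le m$. A maximal variable-disjoint subcollection has at most $m$ members, and every other member contains one of at most $2km$ literals. Thus $F_k\le m+2kmF_{k-1}$, and $F_c\le(3cm)^{c+1}$.

Let $S$ consist of the variables of the kept terms. For each core that caused a drop, take the flower used the first time, and split its remainders into $\tau$ bundles. Every core is a subset of a kept term, and $6cm\le G$. So both $|S|$ and the number of bundles are at most $2^c\tau F_c\le G^{c+2}$.

Suppose every bundle contains a true term. If a dropped term is true, so is its core, and hence so are $\tau$ earlier kept terms. The first $\tau$ true terms are therefore all kept. ∎

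**Lemma C.2.** *Partition the free variables into blocks so that each $J_j$ contains at most one variable of each block. If the state of position $i$ is constant, the answer to any one of its queries can be made constant by setting at most $G^2$ blocks to all zeros or all ones.*

*Proof.* For a sum query, fix the blocks that meet $S$. For a selection query, scan its terms in order. Whenever a term is not already false, make it true by fixing the blocks of its free variables. This is possible because those blocks are distinct. Stop after $\tau$ true terms or at the end of the list. At most $c\tau\le G^2$ blocks are fixed. ∎

### C.2 Simulating Programs

A *program* runs $w$ threads at each position. A thread holds $O(1)$ words of $O(\log n)$ bits, initialized with its token and input-independent data. In one step it performs $O(1)$ word operations, may publish a key–value pair, and may look up a key. The lookup returns the value of the first thread currently publishing that key at the same or an earlier position, if there is one. Threads are ordered by position and then by number.

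**Lemma C.3.** *For fixed $T$, a $T$-step program can be simulated with $O(T)$ layers and width $w^2n^{o(1)}$. This holds with five bits, satisfying (R1) under every summation order. It also holds with logarithmic precision and no overflow.*

*Proof.* Use the multiples of $1/4$ in $[-B,B]$, where $B=15/4$.

**Local computation.** For bits $z_k$, the rounded sum $\sum_kBz_k$ equals $B\bigvee_kz_k$ in any order. Rounded GeLU fixes $0$ and $B$, and $[B/4]=1$. So one layer computes a level of OR gates, or of their negations, into fresh coordinates. By Fact B.4, word operations have depth $O(\log\log n)$. Cut their circuits into $O(1)$ slices of depth at most $\frac12\log\log n$. Each output of a slice has a DNF with at most $2^{\sqrt{\log n}}$ terms.

**Attention.** For bit vectors $\boldsymbol u,\boldsymbol k$, the score $-B\langle\boldsymbol u,\boldsymbol k\rangle$ has rounded exponential $1$ if their supports are disjoint, and $0$ otherwise. By listing bits together with their complements, a head can select the positions whose key matches a pattern with wildcards. Give `<SOS>` zero key and value, so that $1\le Z_i\le B$. Every selected position then has weight at least $1/4$. With bits as values, an output coordinate is $0$ if all selected bits vanish, and at least $1/4$ otherwise. Multiplication by $B$, followed by a gate, yields their OR. All attention summands are nonnegative.

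**Lookups.** Each publisher first tests whether an earlier thread publishes the same key. The condition $j<i$ is a union of $O(\log n)$ wildcard patterns, and threads at the same position are compared locally. Only first publishers remain, so an OR retrieves the required value. This takes $O(w^2\log n)$ heads of dimension $O(\log n)$.

**Logarithmic precision.** Replace $B$ in the scores by a large multiple of $\log n$. Up to a small inverse-polynomial error, a head returns either $0$ or a value $\Omega(1/n)$. Differences of two ReLUs restore bits and compute gates, and Fact B.3 converts them to GeLU. Weights and intermediate values are polynomially bounded, and denominators are at least $1/2$. Constant depth therefore amplifies errors only polynomially, so $O(\log n)$ fixed-point bits suffice. ∎

We use three routines.

1. **Successor search.** Suppose marked indices are held by threads in increasing order. Each is published under its $O(\log n)$ dyadic ancestors. To find the first mark in an interval, look up its dyadic pieces on consecutive threads, and let the successful threads republish under a private key. This takes $O(1)$ steps.
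2. **PRAM simulation.** A $T$-step priority PRAM with $\sigma w$ processors runs on $T$ consecutive blocks of $\sigma$ positions placed after its input. Block $t$ fetches the registers from block $t-1$, performs step $t$, and keeps publishing its writes under $(t,\text{address})$. A read uses one thread per earlier step and takes the latest successful one. This takes $O(T)$ steps and $O(Tw)$ threads.
3. **Constants.** The position of $b_i$ learns $i$ by looking up "+". It can then fetch any input-independent data indexed by $i$ from absolute position $i$.

## D Proofs for Section 4

### D.1 Proof for Theorem 4.1

**Lemma D.1.** *A regular $L$-layer Transformer is simulated by a causal $(2L,\,2dK^2,\,K)$-network.*

*Proof.* We use two rounds per layer. The heads have at most $2d$ value coordinates in total. For each coordinate and each $(e,v)\in\mathbb F^2$, select the first $K$ positions $j\le i$ with $e_{ij}=e$ and value $v$. This gives the multiplicity of each pair, capped at $K$.

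Repeatedly adding one number moves an accumulator in one direction, so it is stationary after $K$ additions. Under (R2), the capped multiplicities therefore determine $Z_i$ and then the output. Under (R1), they determine $Z_i$, the signs of the summands, and every sum of one sign. A sum with both signs is exact and at most $K$ units in absolute value. It is obtained by a sum query in the second round. ∎

Take Boolean variables $x_1,\dots,x_n,y_1,\dots,y_n$. For $0\le r<q$, the *$(q,r)$-classes* are
$$\{y_i:i\equiv u \bmod q\}\cup\{x_j:j\equiv u+r \bmod q\},\qquad u\in\mathbb Z_q.$$
A *$(q,r)$-restriction* sets each class to all zeros, sets it to all ones, or leaves it free. Variables in free classes remain independent of one another. The *density* is the fraction of classes that are free.

Let $\rho_0$ be the $(3,1)$-restriction that sets class $0$ to zeros and class $1$ to ones. It has density $1/3$, and forces $x_1=0$ and $y_1=1$. Put
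$$c=25T2^T,\qquad M=n^{1/c},\qquad\Lambda=M^{3T+3}.$$

**Lemma D.2 (Periodic restriction).** *Consider a $(T,H,\tau)$-network, not necessarily causal, on the inputs extending $\rho_0$. Suppose it has at most $3n$ positions, each initially depending on at most one variable, and*
$$HG^{c+3}\le M.\tag{1}$$
*Then there is a $(q,r)$-restriction extending $\rho_0$, with $\Lambda\le q\le n/\Lambda^2$ and density at least $M^2/\Lambda$, under which every final state depends on at most $c$ free variables.*

*Proof.* After round $t$ we maintain a $(q,r)$-restriction under which each state depends on at most $c$ free variables, and whose density $\varphi$ and period $q$ satisfy
$$\varphi\ge M^{-3t-1},\qquad n/q\ge n^{2^{-t}}/(4\Lambda^2).\tag{2}$$
The restriction $\rho_0$ serves for $t=0$. Since $n^{2^{-T}}=M^{25T}\ge4\Lambda^4$, condition (2) implies $n/q\ge\Lambda^2$ for all $t\le T$. Now let $t<T$.

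**Step 1: Relevant variables.** For each position $i$, apply Lemma C.1 to every assignment to $J_i$ and every resulting query. Let $S_i$ be the union of $J_i$ and the sets obtained. There are at most $2^cH$ applications. By (1), $|S_i|\le M$, and position $i$ has at most $M$ bundles.

**Step 2: A longer period.** Let $R=\Lambda\sqrt{n/q}$, so that $\Lambda\le R\le n$. Choose a uniform prime $\ell\in(R,2R]$ and a uniform $v\in\{0,\dots,\ell-1\}$. Put $(q',r')=(q\ell,\,r+qv)$. Each old class splits into $\ell$ new classes.

Two variables of the same string share a new class only if $\ell$ divides the difference of their indices. That difference has at most $\ln n/\ln R$ prime divisors above $R$. By Fact B.5, the probability is at most $2\ln n/R$. Variables $x_j$ and $y_i$ share a new class only if $r'\equiv j-i \pmod{q'}$, which holds for at most one $v$. So any two distinct variables share a class with probability at most $M/R$.

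**Step 3: Random fixing.** Treat the new free classes independently. Keep each free with probability $\theta=M^{-2}$, and otherwise set it to a uniform constant. The expected density is $\varphi\theta$. Call position $i$ *bad* if any of the following holds:

- two variables of $S_i$ share a new class;
- some bundle of $i$ has no term made true;
- more than $c$ variables of $S_i$ stay free.

The first event has probability at most $M^3/R$. For any $(\ell,v)$ avoiding it, the variables of $S_i$ are treated independently, and each term is made true with probability at least $3^{-c}$. The other two events then have probabilities at most
$$M(1-3^{-c})^g\le 1/n\qquad\text{and}\qquad(M\theta)^{c+1}\le1/n.$$
So $i$ is bad with probability at most $2M^3/R$. If $i$ is not bad, its next state depends on at most $c$ free variables.

**Step 4: Repair.** For every bad $i$, set to zero all free classes that meet $J_i$. Bad positions now have constant states, and no $J_j$ contains two free variables of one class. Apply Lemma C.2, with the classes as blocks, to every query of every bad position. Their next states become constant. Further fixing does not harm the other positions.

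The repair uses at most $c+HG^2\le M$ classes per bad position, out of at least $qR$ classes. The expected loss of density is therefore at most
$$\frac{M\cdot3n\cdot2M^3/R}{qR}=\frac{6M^4}{\Lambda^2}\le\frac{M^{-3T}}2\le\frac{\varphi\theta}2.$$
Some outcome has final density at least $\varphi\theta/2\ge M^{-3(t+1)-1}$. Moreover, $q'\ge\Lambda$ and
$$\frac n{q'}\ge\frac{\sqrt{n/q}}{2\Lambda}\ge\frac{n^{2^{-t-1}}}{4\Lambda^2}.$$
This proves (2) for $t+1$. ∎

*Proof of Theorem 4.1.* We show that no causal network satisfying (1) solves $\mathrm{ADD}_p(n)$. The theorem follows from Lemma D.1 with $T=2L$, since $2K^2\le G^2$. The depth bound follows by taking $L\le\frac18\log\log n$, where the width bound is $2^{(\log n)^{3/4-o(1)}}$ or more. Unique hard attention is the case $T=L$, $\tau=1$.

**The operands.** Put $a_j=p-1-x_j$ and $b_i=y_i$. Both leading digits are nonzero under $\rho_0$. Apply Lemma D.2 to the prefix
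$$\texttt{<SOS>}\ a_1\cdots a_n+b_1\cdots b_n.$$
States record their history, so each position $j$ has one set $J_j$ of at most $c$ variables that serves for all rounds. By causality, cutting $b$ short does not change the remaining states.

**Choosing the length.** Consider the shifts $s=r+qu$ with $1\le u\le\lceil\Lambda\rceil$. Each satisfies $s+1\le2\Lambda q\le2n/\Lambda$. Cutting $b$ to length $n-s$ aligns the *pairs* $\{y_i,x_{i+s}\}$ for $i\le n-s$. Each pair lies within one class, so its variables are both free or are fixed to the same value. The number of free pairs is at least
$$\frac{M^2}{\Lambda}(n-s-q)\ge\frac{M^2n}{2\Lambda}.$$

Call a pair *exposed* if it is contained in some $J_j$. Two given variables form a pair for at most one shift. We can therefore choose $s$ with at most $3nc^2/\Lambda$ exposed pairs. Set these pairs, and all free unpaired variables, to zero.

**Fixing the output.** Append "=" after $b_{n-s}$. Its initial state is constant. Apply Lemma C.2 round by round, with the pairs as blocks, until its final state is constant. This uses at most $THG^2\le M$ pairs and makes the first generated token constant. Append that token and repeat, until the first $s+1$ generated tokens are constant. The total number of pairs fixed is at most
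$$\frac{3nc^2}{\Lambda}+\frac{2nM}{\Lambda}<\frac{M^2n}{2\Lambda}.$$
Hence a free pair remains.

**Two inputs.** Set all remaining variables to zero. Every pair then has digit sum $p-1$. The sum consists of $A=(a_1\cdots a_s)_p$ followed by $n-s$ digits equal to $p-1$.

Now change $y_i$ to $1$ in one pair that was still free. This creates a carry that passes through all pairs to its left, so the leading part becomes $A+1$. Under either output convention, the two correct outputs differ within their first $s+1$ tokens. The network generates the same tokens on both inputs, a contradiction. ∎

### D.2 Proof for Theorem 4.2

A *matcher of cost $(T,w)$* is given a pattern of length $4\sigma$ and a text of length $6\sigma-2$, for a power of two $\sigma\le n$, both available by lookup. It marks all occurrences using the next $T\sigma$ positions, $T$ steps and $w$ threads per position. We first reduce addition to matching, and then supply a matcher.

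**Lemma D.3.** *For fixed $T$, a matcher of cost $(T,w)$ yields a program for $\mathrm{ADD}_p(n)$ with $O(T)$ steps and $w\,\mathrm{polylog}\,n$ threads.*

*Proof.* Let $s=n_1-n_2$, and extend both operands by zeros to the left. Put $X_j=p-1-a_j$ and $Y_i=b_i$. *Place* $i$ holds $a_{i+s}$ and $b_i$. Its *rank* is $i+\max(s,0)$, its index in the longer operand. A place is a *stop* if $Y_i\ne X_{i+s}$. A carry enters a place exactly when the first stop to its right exists and has digit sum at least $p$.

Number the output positions from $t=0$, starting at "=". They learn $n_1$ and $n_2$ by lookup. Position $t$ must produce the digit of rank $t$, or of rank $t+1$ if position $0$ finds that a leading zero is omitted. After the last digit it produces `<EOS>`. So it suffices to find the first stop of rank greater than $u$, for $u\in\{t,t+1\}$.

**Block 1: Nearby stops.** Put $D=T+7$ and $C=D+2$. Output position $t$ examines ranks $4Ct+1,\dots,4C(t+1)$ and marks the stops. Let $\sigma$ be the least power of two with $\sigma\ge t+2$. Positions $0,\dots,t$ cover all ranks up to $C\sigma$. Successor search therefore finishes the task unless
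$$\text{all ranks in }[\sigma,C\sigma]\text{ exist and none is a stop.}\tag{3}$$
In that case we need the first stop of rank at least $\sigma$.

**Block 2: Markers.** For every power of two $\sigma\le n$, define three pairs $(\beta,\xi)$, none of which refers to $s$. An index that does not exist is $\infty$.

- (i) $\beta$ is the first $i\ge1$ with $Y_i\ne0$, and $\xi$ is the first $j\ge\sigma$ with $X_j\ne0$.
- (ii) $\beta$ is the first $i\ge\sigma$ with $Y_i\ne p-1$, and $\xi$ is the first $j\ge1$ with $X_j\ne p-1$.
- (iii) Let $\mathcal O$ be the set of $s'$ with $|s'|<\sigma$ such that $Y_i=X_{i+s'}$ for all $\sigma<i\le5\sigma$. If $\mathcal O=\{s'\}$, put $\beta=(C-1)\sigma$ and $\xi=\beta+s'$. If $|\mathcal O|\ge2$, let $q<2\sigma$ be the difference of its two least elements. Then $\beta$ is the first $i>4\sigma$ with $Y_i\ne Y_{i-q}$, and $\xi$ is the first $j>4\sigma$ with $X_j\ne X_{j-q}$.

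An output position uses (i) if $s\ge\sigma$, (ii) if $s\le-\sigma$, and (iii) otherwise.

*Claim.* Under (3), if $\beta\ne\xi-s$, the required stop is place $\min(\beta,\xi-s)$. Otherwise it is the first stop at or after place $\beta$, and there is none if $\beta=\infty$.

In cases (i) and (ii), both strings equal the same constant from rank $\sigma$ until the first marker, which proves the claim.

In case (iii), condition (3) shows that places $\sigma,\dots,(C-1)\sigma$ exist and are not stops. Hence $s\in\mathcal O$, which settles $|\mathcal O|=1$. Otherwise two occurrences overlap, so $Y$ has period $q$ on $(\sigma,5\sigma]$. Then $X$ has period $q$ on $(\sigma+s,5\sigma+s]$. It follows that $\beta>5\sigma$ and $\xi-s>5\sigma$. For $5\sigma<i<\min(\beta,\xi-s)$, induction gives
$$Y_i=Y_{i-q}=X_{i+s-q}=X_{i+s}.$$
If exactly one string breaks the period at the minimum, that place is a stop. This proves the claim.

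**Block 3: Computing the markers causally.** In cases (i) and (ii), a lookup finds each marker.

In case (iii), run the matcher on the positions of $b_i$ with $5\sigma<i\le(5+T)\sigma$. The next $2\sigma$ positions publish $\mathcal O$ in order, so its two least elements are known whenever $i>D\sigma$. Each such position tests $Y$ for a break of the period at indices $i-k\sigma$ for $0\le k\le D$, and tests $X$ at indices $i-k\sigma$ for $-1\le k\le D$. It publishes breaks beyond $4\sigma$ under a separate key for each string and each $k$.

After $O(D)$ lookups, every position with $i\ge(C-1)\sigma$ knows $\beta$ if $\beta\le i$, and knows $\xi$ if $\xi\le i+\sigma$. When $|s|<\sigma$, the output positions therefore know both markers.

**Block 4: Checking one alignment.** For each pair of markers, the position of $b_i$ compares $Y_i$ with $X_{i+\xi-\beta}$ and publishes any mismatch. It does so if it knows both markers, $i\ge\beta$, and, in case (iii), $i\ge(C-1)\sigma$.

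Suppose $\beta=\xi-s<\infty$. Then this is the true alignment, and every position in the stated range knows both markers. In case (iii), this is because $\xi=\beta+s\le i+\sigma$, and the skipped places contain no stop by (3). One lookup thus returns the required stop. All scales $\sigma$ run in parallel. ∎

*Proof of Theorem 4.2.* Take $w=\lceil n^{\varepsilon/3}\rceil$. With $\sigma w$ processors, Fact B.1 gives time $O(\log(1/\varepsilon))$. PRAM simulation turns this into a matcher. Lemmas D.3 and C.3 give $O(\log(1/\varepsilon))$ layers and width $w^2n^{o(1)}\le n^\varepsilon$. ∎

## E Proofs for Section 5

In each proof we build a matcher with constant $T$ and polylogarithmic $w$. Besides program steps, it uses $O(1)$ special layers of polylogarithmic width. Lemma D.3 treats the matcher as a black box, so inserting these layers into the simulation of Lemma C.3 gives the theorems.

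### E.1 Proof for Theorem 5.1

We match by convolution, following Fischer and Paterson (1974). Let $N=8\sigma$ and $\omega=e^{2\pi\mathrm i/N}$. For each digit, let $f$ and $h$ be its zero-padded indicator vectors in the pattern and the text, and write $\hat f_k=\sum_jf_j\omega^{jk}$. The number of agreements at offset $u$ is
$$\frac1N\sum_k\omega^{-ku}\sum_{\text{digits}}\overline{\hat f_k}\,\hat h_k.$$
It equals $4\sigma$ exactly at the occurrences. Products and the final threshold come from Fact B.3. It remains to apply the Fourier transform, or its conjugate, from one block of $N$ positions to the next, with any prescribed inverse-polynomial error.

Let $\lambda=\lceil\log(8n)\rceil$, let $k_r$ be the binary digits of $k$, and put
$$\psi(k,j)=\frac1\lambda\sum_{r<\lambda}k_r\,\mathrm{frac}(2^rj/N)\in[0,1].$$
This is an inner product of dimension $\lambda$. We have $\omega^{jk}=F(e^{\psi(k,j)})$, where $F(z)=\exp(2\pi\mathrm i\lambda\ln z)$.

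On the disc $|z-2|\le3/2$, the function $F$ is analytic and bounded by $e^{\pi^2\lambda}$. Its $t$-th Taylor coefficient at $2$ is therefore at most $e^{\pi^2\lambda}(2/3)^t$ in modulus. Truncating at degree $\Delta=O(\log n)$ gives the required accuracy on $[1,e]$. Write the truncation as $\sum_{t\le\Delta}\gamma_tz^t$. Then $|\gamma_t|\le e^{\pi^2\lambda}2^{\Delta+1}=n^{O(1)}$.

At target position $k$, head $t$ gives score $t\psi(k,j)$ to source position $j$, and a large negative multiple of $\log n$ to all other positions. Positions outside the target block use the zero query. Up to negligible error, the head returns
$$\frac1{Z_t(k)}\sum_je^{t\psi(k,j)}v_j,\qquad Z_t(k)=\sum_je^{t\psi(k,j)}.$$
The numbers $\gamma_tZ_t(k)$ are polynomially bounded and independent of the input, so they can be fetched as constants. Multiplying by them and summing over $t$ approximates $\sum_j\omega^{jk}v_j$. Complex numbers are stored as pairs of reals. All quantities are polynomially bounded, so the error analysis of Lemma C.3 applies and no overflow occurs. ∎

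### E.2 Proof for Theorem 5.2

Let $Y$ be the pattern, $m=|Y|$, $X$ the text, and $\ell=\lceil\sqrt m\rceil$. Bounded $m$ is handled by brute force. Blocks 1 and 2 take constant PRAM time with $m\,\mathrm{polylog}\,m$ processors.

**Block 1: An aperiodic window.** Test by brute force whether $Y[1..2\ell]$ has a period $q\le\ell$. If it has none, put $U=Y[1..2\ell]$.

Otherwise, let $\beta$ be the first index with $Y_\beta\ne Y_{\beta-q}$, or $m+1$ if there is none. Find the occurrences of $Y[1..2\ell]$ by Fact B.2. Successor search among the breaks of period $q$ in $X$ then gives the occurrences of $Y[1..\beta-1]$. If $\beta=m+1$, we are done. If not, put $U=Y[\beta-2\ell..\beta]$. This string has no period $q'\le\ell$, since that would give
$$Y_\beta=Y_{\beta-q'}=Y_{\beta-q'-q}=Y_{\beta-q}.$$
In either case it remains to find the occurrences of the suffix $Y'$ of $Y$ that starts at the chosen window $U$.

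**Block 2: Pieces.** Call the starting points of occurrences of $U$ *anchors*, and find those of $X$ and $Y$ by Fact B.2. Anchors are more than $\ell$ apart. Cut $Y'$ at its anchors into $O(\ell)$ pieces. In any occurrence of $Y'$, every piece starts at an anchor of $X$. It therefore suffices to test, for each of the $O(m)$ pairs (piece, anchor of $X$), whether the piece occurs there.

Suppose a piece of length $\mu\in(2^{j-1},2^j]$ occurs at anchor $\alpha$. Then no anchor follows $\alpha$ at a distance $\delta\le\mu/3$. Indeed, $\delta>\ell$ would give $\delta+|U|\le3\delta\le\mu$, placing a second anchor inside the piece. So at scale $j$ we need only the anchors of $X$ with no other anchor in the next $2^j/6$ letters. These receive distinct row numbers $\lfloor6\alpha/2^j\rfloor$. Number the pieces of scale $j$ likewise, in a separate range.

Each row holds the next $2^j$ letters in one-hot code, with zeros beyond the end of the piece or text. Unused rows are zero. This gives a Boolean matrix with $O(m)$ entries for each $j$. A piece with row $z'$ occurs at an anchor with row $z$ exactly when $z\ge z'$ entrywise.

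**Block 3: Comparing rows by overflow.** For each $j$, on separate coordinates, lay out the following values on $O(m)$ consecutive positions:

1. fifteen values $-1$;
2. for each matrix column, four passes through all its entries, with signs $+,-,+,-$;
3. fifteen values $+1$.

Assign each test to a later position. Its head selects the thirty extra positions, row $z$ in passes 1 and 4, and row $z'$ in passes 2 and 3. This is a disjoint-support test as in Lemma C.3, with separate key coordinates for the two kinds of pass.

The denominator saturates at $B=15/4$, so each selected weight is $[1/B]=1/4$. The first fifteen values bring the accumulator to $-B$. Column $u$ then adds
$$z_u/4,\quad-z'_u/4,\quad z'_u/4,\quad-z_u/4.$$
From $-B$, these additions return to $-B$ unless $(z_u,z'_u)=(0,1)$. In that case the second addition is clipped, and the accumulator ends at $-B+1/4$. From $-B+1/4$ nothing is clipped, so it always returns there.

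After the last fifteen values, the output is $0$ if $z\ge z'$ and $1/4$ otherwise. All tests thus take one attention layer. Combining them takes $O(1)$ further steps. ∎

## F Proof for Section 6

*Proof of Theorem 6.1.* A circuit of depth $T$ with $Hn$ gates, or a $T$-step PRAM with $Hn$ processors, is a $(T,H,1)$-network with $3n$ positions. Use $2n$ positions for the variables, and $n$ positions holding $H$ gates or processors each.

An AND or OR gate selects an input carrying its controlling value. In the PRAM, a step consists of a read, a local computation and a write, and the first processor announces the answer. A state determines all writes its processors have made. A read is therefore a selection query: rank the pairs (position, state) by their latest write to that address, break ties by processor priority, and put the initial content last.

Suppose (1) holds, and apply Lemma D.2. Take $x$ as the text and $y_1\cdots y_{\lfloor n/2\rfloor}$ as the pattern. Make the answer constant by fixing at most $c$ more classes. At least $qM^2/\Lambda\ge M^2>c$ classes were free, so one remains.

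Set all free variables to zero. Then $x$ has period $q\le n/4$, and the pattern occurs in it at offset $r$. Now change to $1$ a variable $y_i$ with $i\le q$ from the remaining class. Since $y_i\ne y_{i+q}$, the pattern no longer has period $q$, so it occurs nowhere in $x$. The answer is the same on both inputs, a contradiction.

Hence $H>n^{1/c}(4^c\log n)^{-(c+3)}$, with $c=25T2^T$. For fixed $T$ this is $n^{1/c-o(1)}$. For $T\le\frac14\log\log n$ it is at least $2^{(\log n)^{3/4-o(1)}}$, which exceeds every polylogarithm. ∎
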